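\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill$\blacksquare$}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{The exact risk of the best purely random forest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Purely uniformly random forests average regressograms whose cuts are independent and uniform on $[0,1]$. We ask how small the risk becomes when the law of the cuts is instead the best one for the regression function $s$. For every bounded, piecewise strictly monotone $s$, the answer is $(\Gamma(s)+o(1))(\sigma^2/n)^{4/5}$, where $\Gamma(s)$ is the value of a concave variational problem. No smoothness is needed, and no second derivative appears in $\Gamma$. For $s(x)=x$ the constant is $5(\pi\sqrt3/486)^{2/5}\approx0.829$. We also prove that the best forest may need leaves which do not shrink as $n$ grows. Without them the risk can be larger by any prescribed factor, even for a $C^\infty$ function.

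\medskip\noindent\textbf{Key-words:} {\sc Random forests, Non-parametric regression, Oracle risk, Random partitions, Convex duality.}
\end{abstract}

\section{Introduction}

A random forest \cite{Breiman} predicts by averaging many randomized trees. To separate the effect of averaging from that of split optimization, one studies purely random forests, whose partitions are independent of the learning sample. Genuer \cite{Genuer} introduced a one-dimensional model, the purely uniformly random forest (PURF), in which a tree is cut at $k$ independent uniform points. He proved that trees and forests both reach the rate $n^{-2/3}$ for Lipschitz functions, and that the forest has asymptotically at most three fourths of the variance of a tree.

Sharper results have since been obtained for particular laws of the partition. Arlot and Genuer \cite{AG} showed that PURF and randomly shifted regular grids reach the rate $n^{-4/5}$ away from the boundary, for twice differentiable functions. The second model is the regression form of Scott's averaged shifted histogram \cite{Scott}. Second-order rates hold in every dimension for Mondrian forests \cite{MGS} and other tessellation forests \cite{OT}. Cattaneo, Klusowski and Underwood \cite{CKU} found the exact bias and variance constants of Mondrian forests at interior points.

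Genuer points out that his main variance formulas hold for any distribution of the cuts. This suggests a question: \emph{which distribution is the best, and what is its risk?} For a single partition the question is classical. Kogure \cite{Kogure} solved it for histograms, where the best cell length can be chosen separately at each point. For forests it does not seem to have been asked, and pointwise optimization does not answer it. Varying the leaf length can cancel the bias locally, much as in Abramson's square root law \cite{Abramson}, but the bias then reappears elsewhere.

We answer the question for a one-dimensional predictor, over all laws of interval partitions subject to a negligible minimal leaf size. There are three results. First, the best forest reaches the rate $n^{-4/5}$ on the whole interval for every bounded piecewise monotone function, however rough. Second, when the pieces are strictly monotone, we find the exact constant, together with the limiting bias and weights of every optimal forest. Third, forests made only of small leaves can miss this constant by an arbitrarily large factor. As in \cite{Kogure}, these are oracle results: the law of the cuts may depend on the unknown function.

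Section~\ref{framework} sets the notation. Section~\ref{trees} deals with the best tree and Section~\ref{forests} with the best forest. Section~\ref{conclusion} gives some open problems, and Section~\ref{proofs} contains the proofs.

\section{Framework}\label{framework}

We observe
$$Y_i=s(X_i)+\xi_i,\qquad i=1,\dots,n,$$
under the following assumptions:
\begin{itemize}
\item \emph{the $X_i$ are i.i.d., with a positive density on $[0,1]$;}
\item \emph{the $\xi_i$ are i.i.d., independent of the $X_i$, centered, with variance $\sigma^2>0$;}
\item \emph{$s$ is bounded, and finitely many points divide $[0,1]$ into open intervals $A_1,\dots,A_m$, called pieces, on each of which $s$ is monotone.}
\end{itemize}
We write $V$ for the total variation of $s$, and $s'$ for its almost everywhere derivative. Jumps and singular parts are allowed.

Replacing $X_i$ by its image under its distribution function preserves intervals, monotonicity and the quadratic risk. \emph{We therefore assume that the $X_i$ are uniform.} For another design, lengths become probabilities and $s$ is composed with the quantile function.

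We denote by $\|\cdot\|$ the $L^2$ norm of a function, and also the Hilbert--Schmidt norm of an operator, that is, the $L^2$ norm of its kernel. For an interval $I$, put
$$f_I=\frac1{|I|}\int_If,\qquad \cov_I(f,g)=\frac1{|I|}\int_I(f-f_I)(g-g_I).$$
The letter $C$ stands for absolute constants. Throughout,
$$\eps=\sigma^2/n,\qquad \eta=\eps^{1/5}.$$

\section{Risk bound for the best tree}\label{trees}

\subsection{Tree definition}

Fix integers $N=N_n\le n$ with $N/n^{4/5}\to\infty$ and $N\log n/n\to0$. A \emph{tree} is a partition $\U$ of $[0,1]$ into intervals, its leaves, of length at least $1/N$. On each leaf, the estimator $\hat s_\U$ is the average of the responses observed there, or $0$ if there are none. We write $P_\U$ for the orthogonal projection $f\mapsto\sum_{I\in\U}f_I\one_I$.

\begin{rem}
The minimal length prevents an oracle from exploiting the arbitrary value given to empty leaves. None of our limits depends on the choice of $N$. A partition by $k=O(n^{1/3})$ uniform cuts satisfies the restriction with probability tending to one.
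\end{rem}

\subsection{Risk bound for a tree}

The following regression analogue of the lower bound in \cite{Kogure} is recorded for comparison.

\begin{prop}\label{prop-tree}
The best tree satisfies
$$\liminf_{n\to\infty}\ \eps^{-2/3}\inf_\U\E\|\hat s_\U-s\|^2\ \ge\ \int_0^1\Big(\frac{3|s'|}4\Big)^{2/3}.$$
\fin
\end{prop}

So no placement of the cuts takes a tree beyond $n^{-2/3}$, unless $s'=0$ almost everywhere.

\section{Risk of the best forest}\label{forests}

\subsection{Forest definition}

A \emph{forest} is a probability law $\pi$ on trees. Its estimator, its operator and its risk are
$$\hat s_\pi=\int\hat s_\U\,d\pi(\U),\qquad T=\int P_\U\,d\pi(\U),\qquad R_n(\pi)=\E\|\hat s_\pi-s\|^2 .$$
We also call $T$ a forest. Our object is
$$R_n^*(s)=\inf_\pi R_n(\pi).$$
By conditioning, $R_n^*(s)$ bounds from below the risk of any average of $q$ trees drawn independently of the sample, whatever their joint law. Conversely, the risk of $q$ independent draws from $\pi$ tends to $R_n(\pi)$ as $q\to\infty$.

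\subsection{Bias and variance of a forest}

Define
$$r(T)=\|s-Ts\|^2+\eps\|T\|^2 .$$
The first term is the bias term. The second is the leading part of the covariance of two independent trees $\U,\U'$, which is the quantity studied in \cite{Genuer}. Indeed,
\begin{equation}\label{hs}
\|T\|^2=\E\sum_{I\in\U}\sum_{I'\in\U'}\frac{|I\cap I'|^2}{|I|\,|I'|}.
\end{equation}

\begin{prop}\label{prop-red}
Every forest satisfies
$$\Big|\sqrt{R_n(\pi)}-\sqrt{r(T)}\Big|\le\frac{2N}n\sqrt{r(T)}+\Big(\frac{2V^2}n+\|s\|_\infty^2e^{-n/N}\Big)^{1/2}.$$
\fin
\end{prop}

The last term is $O(n^{-1/2})$, so it suffices to minimize $r$.

\subsection{Risk bound for the best forest}

\begin{theo}\label{theo-rate}
For every $n$,
$$R_n^*(s)\le C\Big((mV)^{2/5}\eps^{4/5}+m\eps+\frac{V^2}N+\|s\|_\infty^2e^{-n/N}\Big).$$
\fin
\end{theo}

The last three terms are $o(n^{-4/5})$. The rate usually associated with two derivatives thus holds for every bounded piecewise monotone function, boundary included.

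\subsection{Exact risk of the best forest}

Say that $b\in L^2(0,1)$ \emph{follows} $s$ if, on each piece, $b$ is monotone in the same direction as $s$, not necessarily strictly. Let
$$\mathcal C(s)=\{b:\ b\text{ follows }s,\ \ \cov_I(s,b)\ge0\text{ for every interval }I\subset[0,1]\}$$
and
\begin{equation}\label{gamma}
F(s,b)=\int_0^1\Big(\frac{s'b'}2\Big)^{1/3}-\int_0^1b^2,\qquad \Gamma(s)=\sup_{b\in\mathcal C(s)}F(s,b).
\end{equation}
For monotone $s$, the covariance constraints are automatic by Chebyshev's inequality. Here is our main result.

\begin{theo}\label{theo-main}
If $s$ is strictly monotone on each piece, then $\Gamma(s)$ is finite, the supremum in (\ref{gamma}) is attained, and
$$R_n^*(s)=\big(\Gamma(s)+o(1)\big)\Big(\frac{\sigma^2}n\Big)^{4/5}.$$
\fin
\end{theo}

Taking for $b$ a small multiple of $s$ shows that $\Gamma(s)>0$ unless $s'=0$ almost everywhere.

The maximizer describes the optimal forests. For $b$ following $s$, put
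$$\gamma_b=\Big(\frac{s'b'}2\Big)^{1/3},\qquad H_b(x,y)=\frac{\gamma_b(x)}\eta\Big(1-\frac{\gamma_b(x)|x-y|}\eta\Big)_+ .$$
This is the triangular kernel with local bandwidth $\eta/\gamma_b(x)$.

\begin{cor}\label{cor-shape}
Under the assumption of Theorem~\ref{theo-main}, the maximizer $b^*$ is unique. Every sequence of forests with risk $(\Gamma(s)+o(1))\eps^{4/5}$ satisfies
$$\|s-T_ns-\eta^2b^*\|=o(\eta^2),\qquad\|T_n-H_{b^*}\|^2=o(1/\eta).$$
\fin
\end{cor}

\begin{cor}\label{cor-lin}
For $s(x)=x$,
$$\Gamma(s)=5\Big(\frac{\pi\sqrt3}{486}\Big)^{2/5}\approx0.829,$$
and $b^*$ is a multiple of the quantile function of Student's law with five degrees of freedom.\fin
\end{cor}

For a linear function, a shifted regular grid has no bias in the interior and a large one at the boundary \cite{AG}. The best forest spreads the bias over the whole interval.

\begin{rem}
The oracle cannot be imitated uniformly over monotone functions, whose minimax rate is $n^{-2/3}$. It can be imitated for smooth ones. Let $\tilde s$ be computed from an auxiliary sample, with $\E\|\tilde s-s\|^2=o(n^{-4/5})$. For a uniform design and $s\in C^3$, a sample of size $n/\log n$ suffices \cite{Stone}. Let $\hat T$ minimize, up to $1/n$, the criterion $r$ with $\tilde s$ in place of $s$. Since $\mathrm{Id}-T$ is a contraction,
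$$r(\hat T)^{1/2}\le\inf_Tr(T)^{1/2}+2\|\tilde s-s\|+n^{-1/2}.$$
By Proposition~\ref{prop-red}, this forest attains the constant of Theorem~\ref{theo-main}.
\end{rem}

\subsection{The need for long leaves}

The constraints in $\mathcal C(s)$ involve intervals of all lengths. The reason is that a long leaf, used with probability of order $n^{-2/5}$, changes the leading term of the bias at no cost in variance. Call a sequence of forests \emph{local} if, for every $d>0$, the probability that a tree has a leaf longer than $d$ is $o(n^{-2/5})$. With $k$ uniform cuts, this probability is exponentially small in $k$.

\begin{theo}\label{theo-long}
For every $K$, there is a $C^\infty$ piecewise strictly monotone function $s$ such that every local sequence of forests, even one depending on $s$, satisfies
$$\liminf_{n\to\infty}\frac{R_n(\pi_n)}{R_n^*(s)}\ge K.$$
\fin
\end{theo}

\section{Conclusion}\label{conclusion}

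With optimal cuts on both sides, averaging improves the risk from $n^{-2/3}$ to $n^{-4/5}$. The gain depends on how often the function changes direction, and requires no smoothness. The exact constant is global, and reaching it may require some trees which underfit badly.

We have not determined the constant for functions with flat pieces or infinitely many changes of direction. In higher dimension the argument for the lower bound suggests a similar variational problem, but our constructions rely on the order of the real line.

\section{Proofs}\label{proofs}

We shall use trees and forests on subintervals. Forests on adjacent intervals are concatenated by drawing their trees independently, and their squared norms then add up. A convex combination of forests is a forest. Since $0\le T\le\mathrm{Id}$, we have $\|T\|^2\le\tr T$.

For $A=(\alpha,\beta)$, let $\omega_A(x)=((x-\alpha)(\beta-x))^{2/3}$. This function is concave, and by scaling
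\begin{equation}\label{omega}
\|\omega_A'\|\le C|A|^{5/6},\qquad\int_A1/\omega_A\le C|A|^{-1/3}.
\end{equation}
If $f$ and $g$ are differentiable at $x$, then, as $I\ni x$ shrinks,
\begin{equation}\label{local}
\cov_I(f,g)=\big(f'(x)g'(x)/12+o(1)\big)|I|^2 .
\end{equation}
Moreover $|I|\cov_I(s,s)$ increases with $I$. So if $s'(x)\ne0$, there is $\kappa_x>0$ such that
\begin{equation}\label{coercive}
\cov_I(s,s)\ge\kappa_x|I|^2\quad\text{for all }I\ni x.
\end{equation}

\subsection{Proof of Propositions~\ref{prop-tree} and~\ref{prop-red}}

We begin with Proposition~\ref{prop-red}. Let $\bar s$ be the forest estimator computed from the noiseless responses $s(X_i)$, and $n_I$ the number of observations in $I$. With $0/0=0$,
\begin{equation}\label{dec}
R_n(\pi)=\E\|\bar s-s\|^2+\sigma^2\,\E\sum_{I\in\U}\sum_{I'\in\U'}|I\cap I'|\frac{n_{I\cap I'}}{n_In_{I'}}.
\end{equation}
For fixed $I,I'$, symmetry gives
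$$\E\frac{n_{I\cap I'}}{n_In_{I'}}=n|I\cap I'|\ \E\frac1{(1+Z)(1+Z')},$$
where $Z$ and $Z'$ count the points $X_2,\dots,X_n$ in $I$ and $I'$. By Jensen's inequality, the last expectation is at least $(1+n|I|)^{-1}(1+n|I'|)^{-1}$. For an upper bound, use
$$\frac1{(1+Z)^2}\le\frac1{(Z+1)(Z+2)}+\frac3{(Z+1)(Z+2)(Z+3)}$$
and the binomial bound $\E[1/((Z+1)\cdots(Z+j))]\le(n|I|)^{-j}$. The Cauchy--Schwarz inequality then bounds the same expectation by $(1+3N/n)/(n^2|I||I'|)$. By (\ref{hs}), the last term of (\ref{dec}) is $\eps\|T\|^2$ times a factor between $(1+N/n)^{-2}$ and $1+3N/n$.

Next, $\E[\one_{n_I>0}/n_I]\le2/(n|I|)$, and a leaf is empty with probability at most $e^{-n/N}$. By convexity,
$$\E\|\bar s-Ts\|^2\le\sup_\U\sum_{I\in\U}|I|\Big(\frac{2(\mathrm{osc}_Is)^2}{n|I|}+\|s\|_\infty^2e^{-n/N}\Big)\le\frac{2V^2}n+\|s\|_\infty^2e^{-n/N}.$$
Proposition~\ref{prop-red} follows from the triangle inequality.

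For a tree,
$$r(P_\U)=\sum_{I\in\U}|I|\Big(\cov_I(s,s)+\frac\eps{|I|}\Big)\ge\int_0^1\inf_{I\ni x}\Big(\cov_I(s,s)+\frac\eps{|I|}\Big)dx.$$
Here and below, such infima are over open intervals, so they are upper semicontinuous in $x$. Where $s'(x)\ne0$, (\ref{local}) and (\ref{coercive}) show that the integrand divided by $\eps^{2/3}$ tends to
$$\min_{h>0}\big(s'(x)^2h^2/12+1/h\big)=(3|s'(x)|/4)^{2/3}.$$
Fatou's lemma and Proposition~\ref{prop-red} give Proposition~\ref{prop-tree}.

\subsection{Proof of Theorem~\ref{theo-rate}}

Divide an interval $B$ into equal atoms of length at least $1/N$. A \emph{grid function} is constant on each atom, and $\Delta f(x)$ denotes its jump at the grid point $x$. Let $\Pi$ be the $L^2$ projection onto the cone of nondecreasing grid functions. It is a positively homogeneous contraction. We use two known facts.
\begin{itemize}
\item The primitive of $\Pi f$ is the greatest convex minorant of the primitive of the grid function $f$ \cite[Chapter~1]{BBBB}.
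\item Let $L$ be the Laplacian of a finite weighted graph and $Q$ a diagonal matrix of positive vertex weights. There is a random partition of the vertices into connected sets such that the operator of $Q$-weighted averaging on these sets has mean $(Q+L)^{-1}Q$. This is \cite[Proposition~2]{PABT}, which builds on the random spanning forests of \cite{Avena}.
\end{itemize}
If $u=Tv$ for a forest $T$ on $B$, we call $\Phi(x)=\int_{\inf B}^x(u-v)$ its \emph{flux}. It vanishes at both ends of $B$.

The next lemma produces a forest with a controlled flux. The fact that a monotone function majorized by $v$ is a mixture of interval averagings of $v$ is known \cite{KMS}. What we need is a mixture with few leaves.

\begin{lem}\label{lem-string}
Let $v$ be a nondecreasing grid function on $B$, with oscillation $D$. Let $\tau\in(0,\infty]$, and let $\psi$ be concave and positive inside $B$, with $W=\int_B1/\psi<\infty$. Let $\varphi$ be continuous, affine on each atom and zero on $\partial B$, with
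\begin{equation}\label{tube}
\varphi(x)\ge\min\{\tau\,\dist(x,\partial B),\psi(x)\}
\end{equation}
at interior grid points. There is a forest $T$ on $B$, with cuts on the grid, such that
$$u:=Tv=\Pi(v+\varphi'),\qquad0\le\Phi\le\varphi,\qquad\|T\|^2\le1+D/\tau+2\sqrt{DW}.$$
If (\ref{tube}) is an equality at all interior grid points, then also $\Delta u\le\Delta v$ and $|u-v|\le\tau$.\fin
\end{lem}

\noindent\emph{Proof.} Define $u=\Pi(v+\varphi')$, and let $G$ be the primitive of $v$. As $G$ is convex, the greatest convex minorant of $G+\varphi$ lies between $G$ and $G+\varphi$. It touches $G+\varphi$ wherever its slope changes. So the primitive $\Phi$ of $u-v$ satisfies $0\le\Phi\le\varphi$, and $\Phi=\varphi$ at the jumps of $u$.

Consider the path graph whose vertices are the maximal intervals on which $u$ is constant, weighted by their lengths. Give the edge at a jump $x$ the weight $1/\rho_x$, where $\rho_x=\Delta u(x)/\varphi(x)$. For a vertex $I=(x,y)$,
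$$|I|(u_I-v_I)=\varphi(y)-\varphi(x)=-(Lu)_I .$$
Thus $(Q+L)u=Q(v_I)_I$. Connected sets of vertices are intervals, so the second fact gives a forest $T$ with $Tv=u$. In particular $\sum_x\Delta u(x)\le D$.

We have $\tr T=\sum_j(1+\lambda_j)^{-1}$. Here the $\lambda_j$ are the eigenvalues, relative to the $L^2$ norm, of the form $\mathcal E(f)=\sum_x(\Delta f(x))^2/\rho_x$ on step functions which jump only where $u$ does.

Divide $B$ into $k$ intervals $B_i$ with $\int_{B_i}1/\psi=W/k$. The step functions with mean zero on every $B_i$ form a subspace of codimension at most $k$. Let $(f_j)$ be an $\mathcal E$-orthonormal basis of it. By eigenvalue interlacing,
$$\tr T\le k+\sum_j\|f_j\|^2 .$$
For $x$ interior to $B_i$, let $e_x$ be $\one_{\{y>x\}}$ minus its mean on $B_i$, extended by zero outside $B_i$. For other $x$ put $e_x=0$. Then $f_j=\sum_x\Delta f_j(x)e_x$, and Bessel's inequality gives
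$$\sum_j\|f_j\|^2\le\sum_x\rho_x\|e_x\|^2 .$$
For $x\in B_i$ we have $\|e_x\|^2\le\dist(x,\partial B_i)$. By concavity, $\psi\le\psi(x)$ on one side of $x$, so $\dist(x,\partial B_i)/\psi(x)\le W/k$. Hence (\ref{tube}) gives $\rho_x\|e_x\|^2\le\Delta u(x)(1/\tau+W/k)$, and
$$\tr T\le k+D/\tau+DW/k.$$
Take $k=\lfloor\sqrt{DW}\rfloor+1$.

In the equality case, $\varphi$ is concave. At a jump of $u$, the nonnegative function $\varphi-\Phi$ vanishes, so $\Delta u-\Delta v\le\Delta\varphi'\le0$. Elsewhere $\Delta u=0\le\Delta v$. Thus $\Phi$ is concave. Since $0\le\Phi\le\tau\,\dist(\cdot,\partial B)$, its slope $u-v$ lies in $[-\tau,\tau]$. This proves the lemma.

\medskip

To prove Theorem~\ref{theo-rate}, we may assume $V>0$. Divide $[0,1]$ into $N$ atoms and let $v$ be the average of $s$ on each atom. Then $\|s-v\|^2\le V^2/N$. A forest with cuts on the grid satisfies $Ts=Tv$ and $\|s-Ts\|^2=\|s-v\|^2+\|v-Tv\|^2$.

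The atoms can be grouped into at most $2m$ intervals $B$ on which $v$ is monotone, with oscillations $D_B$ of sum at most $V$. On each $B$, apply Lemma~\ref{lem-string} to $v$ or $-v$, with $\tau=\infty$, $\psi=t|B|^{-1/3}\omega_B$ and $\varphi$ interpolating $\psi$. Since $\Pi$ is a contraction, (\ref{omega}) gives $\int_B(Tv-v)^2\le\|\varphi'\|^2\le Ct^2|B|$. It also gives $W\le C/t$. The concatenated forest therefore satisfies
$$r(T)\le V^2/N+Ct^2+\eps\big(2m+C\sqrt{mV/t}\big).$$
Take $t=(\eps^2mV)^{1/5}$ and apply Proposition~\ref{prop-red}.

\subsection{Proof of Theorem~\ref{theo-main}}

We first study the functional $F$, then prove the lower bound. The upper bound comes from testing the optimality conditions of the best forest against explicit competitors.

\subsubsection*{The functional}

For an interval $A\subset[0,1]$, let $\mathcal J(A)$ be the set of functions $J=c\,\omega_A+J_0$, where $c>0$ and $J_0\ge0$ is smooth with compact support inside $A$.

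\begin{lem}\label{lem-F}
Let $p\in L^1(A)$ be nonnegative and $b\in L^2(A)$ nondecreasing. For measurable $E\subset A$,
\begin{equation}\label{holder}
\int_E(pb')^{1/3}\le C\Big(\|b\|\int_Ep\Big)^{1/3}.
\end{equation}
Moreover,
\begin{equation}\label{infJ}
\int_A\Big(\frac{pb'}2\Big)^{1/3}=\inf_{J\in\mathcal J(A)}\Big\{-2\int_AbJ'+\int_A\sqrt{\frac p{27J}}\Big\}.
\end{equation}
\fin
\end{lem}

\noindent\emph{Proof.} Write $\omega=\omega_A$. A monotone function in $L^2(A)$ is $O(\dist(\cdot,\partial A)^{-1/2})$. So integration by parts has no boundary terms, and for $J\in\mathcal J(A)$,
$$-\int bJ'=\int J\,db\ge\int Jb'.$$
In particular $\int\omega b'\le\|b\|\|\omega'\|$. H\"older's inequality for the three factors $p$, $\omega b'$ and $1/\omega$, together with (\ref{omega}), gives (\ref{holder}).

The arithmetic--geometric mean inequality gives
$$\inf_{y>0}\Big(2b'y+\sqrt{p/(27y)}\Big)=(pb'/2)^{1/3},$$
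so the left side of (\ref{infJ}) is at most the right side. For the converse, fix $c>0$. Let $y_k(x)$ be the smallest minimizer over $[0,k]$ of
$$y\longmapsto2b'(x)y+\sqrt{\frac{p(x)}{27(c\,\omega(x)+y)}}.$$
Reset $y_k$ to zero within $1/k$ of $\partial A$, and on a null set carrying the singular part of $db$. Almost everywhere, the value at $y_k$ decreases with $k$ to a limit at most $(pb'/2)^{1/3}$. It is dominated by the integrable function $\sqrt{p/(c\,\omega)}$.

Approximate $y_k$, in $L^1(dx+db)$ and almost everywhere, by nonnegative smooth functions $J_0$ with compact support. By dominated convergence, the infimum in (\ref{infJ}) is at most $\int(pb'/2)^{1/3}+2c\int\omega\,db$. Letting $c\to0$ proves the lemma.

\medskip

By (\ref{holder}), $\gamma_b$ is integrable whenever $b$ follows $s$, and $\Gamma(s)<\infty$.

\subsubsection*{Lower bound}

The second case of the next lemma will serve for Theorem~\ref{theo-long}.

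\begin{lem}\label{lem-low}
Let $b_0$ follow $s$ and let $(T_n)$ be a sequence of forests. Assume either that $b_0\in\mathcal C(s)$, or that the sequence is local and, for some $d>0$, $\cov_I(s,b_0)\ge0$ whenever $|I|\le d$. Then, for $\delta>0$ and $b=b_0+\delta s$,
$$\frac{r(T_n)}{\eta^4}\ge F(s,b)+\Big\|\frac{s-T_ns}{\eta^2}-b\Big\|^2+\eta\|T_n-H_b\|^2-o(1).$$
In particular, $\liminf r(T_n)/\eta^4\ge F(s,b_0)$.\fin
\end{lem}

\noindent\emph{Proof.} In the first case put $d=1$. Write $\gamma=\gamma_b$, $H=H_b$ and
$$\Psi(I)=\frac2{\eta^2}\cov_I(s,b)+\frac{2\eta}{|I|^2}\iint_{I\times I}H .$$
Expanding the squares gives, for every forest,
\begin{multline}\label{expand}
\frac{r(T)}{\eta^4}=\Big\|\frac{s-Ts}{\eta^2}-b\Big\|^2+\eta\|T-H\|^2\\
+\E\sum_{I\in\U}|I|\Psi(I)-\|b\|^2-\eta\|H\|^2 .
\end{multline}
Direct integration gives $\eta\|H\|^2\le\frac23\int\gamma$. Let $g_\eta(x)\ge0$ be the infimum of $\Psi(I)$ over $I\ni x$ with $|I|\le d$. We claim that
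\begin{equation}\label{claim}
\liminf_{\eta\to0}g_\eta(x)\ge\tfrac53\gamma(x)\quad\text{for almost every }x.
\end{equation}
We may assume that $\gamma(x)>0$, that $s$ and $b$ are differentiable at $x$, and that $x$ is a Lebesgue point of $\gamma$. Consider a sequence of such intervals with $|I|/\eta\to\lambda\in[0,\infty]$.

If $\lambda=\infty$, then $\Psi(I)\ge2\delta\kappa_x|I|^2/\eta^2\to\infty$ by (\ref{coercive}). If $\lambda<\infty$, the first term of $\Psi(I)$ tends to $\gamma(x)^3\lambda^2/3$ by (\ref{local}). In the second term we may replace $\gamma$ by $\gamma(x)$ at a cost $o(1)$, because $a\mapsto a(1-at)_+$ is $1$-Lipschitz on $[0,\infty)$ for each $t\ge0$. Two uniform points of $I$ are at mean distance $|I|/3$. Hence, with $\gamma=\gamma(x)$,
$$\liminf\Psi(I)\ge\frac{\gamma^3\lambda^2}3+2\gamma\Big(1-\frac{\gamma\lambda}3\Big)=\frac{5\gamma}3+\frac\gamma3(\gamma\lambda-1)^2 .$$
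This proves (\ref{claim}).

If all leaves of $\U$ have length at most $d$, then $\sum_I|I|\Psi(I)\ge\int g_\eta$. Any other tree satisfies $\sum_I|I|\Psi(I)\ge-2\|b\|\|s\|/\eta^2$, and such trees have probability $o(\eta^2)$. By Fatou's lemma, the expectation in (\ref{expand}) is at least $\frac53\int\gamma-o(1)$. This gives the first assertion.

As $\delta\to0$, dominated convergence gives $\gamma_b\to\gamma_{b_0}$ in $L^1$. Hence $F(s,b)\to F(s,b_0)$, which completes the proof.

\subsubsection*{Forests with a prescribed bias}

Cutting where $s$ crosses randomly shifted levels gives nearly the right flux and the right variance. For rough $s$, however, the bias of such a forest can be much larger than $\eta^2$. We repair it by mixing in a small proportion of trees from Lemma~\ref{lem-string}.

\begin{lem}\label{lem-test}
Let $s$ be bounded and strictly increasing on $A$, and let $J\in\mathcal J(A)$. There are forests $T_n$ on $A$ such that
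$$\frac{T_ns-s}{\eta^2}\to J'\ \text{ in }L^2(A),\qquad\limsup\eta\|T_n\|^2\le\int_A\sqrt{\frac{s'}{27J}}.$$
\fin
\end{lem}

\noindent\emph{Proof.} Write $\omega=\omega_A$, so that $J\ge c\,\omega$. Divide $A$ into equal atoms of length between $1/N$ and $2/N$, and let $v$ be the average of $s$ on each atom. All cuts will be on this grid. Since $\|s-v\|^2\le2V^2/N=o(\eta^4)$, we may replace $T_ns-s$ by $T_nv-v$.

Fix a small $\theta>0$. By a diagonal argument, it suffices to prove the lemma with an additional term in the variance bound which tends to zero with $\theta$. We denote such terms by $o_\theta(1)$.

\medskip\noindent\emph{Step 1: blocks.} Let $\zeta$ be uniform on $[0,1]$. The \emph{blocks} are the level sets of $\lfloor\theta^2v/\eta+\zeta\rfloor$. There are at most $2+\theta^2V/\eta$ of them. On a block $B$, the oscillation $D_B$ of $v$ is at most $\eta/\theta^2$. A grid point $x$ separates two blocks with probability at most $\theta^2\Delta v(x)/\eta$.

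Call $B$ \emph{regular} if $J_B:=\inf_BJ\ge\theta$ and there is an affine function $a_B$, of slope $p_B\in[\theta,1/\theta]$, such that
$$\sup_B|v-a_B|\le\theta^3\eta,\qquad p_B|B|\ge\frac\eta{2\theta^2}.$$
A regular block has length at most $2\eta/\theta^3$. Call $B$ \emph{flat} if $D_B\le\theta|B|$.

Let $s$ be differentiable at $x$, and let $B(x)$ be the block containing $x$. The following hold for large $n$, uniformly in $\zeta$.
\begin{itemize}
\item[(i)] If $s'(x)\in[\theta,1/\theta]$ and $J(x)>\theta$, then $B(x)$ is regular. Indeed, $v$ is within $o(\eta)$ of the tangent to $s$ at $x$ on every neighbourhood of size $O(\eta)$. As $v$ is monotone, $|B(x)|\sim\eta/(\theta^2s'(x))$.
\item[(ii)] If $s'(x)=0$, then $B(x)$ is flat. For blocks shorter than a suitable constant, this follows from differentiability. For longer ones, it follows from $D_B\le\eta/\theta^2$.
\item[(iii)] If $B=B(x)$ is regular, then $(1-4\theta^5)p_B\le s'(x)+o(1)$. Indeed, $p_B|B|\le D_B+2\theta^3\eta\le D_B+4\theta^5p_B|B|$.
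\end{itemize}
On each block we shall build a forest $T_B$ for which $u=T_Bv$ and its flux satisfy
\begin{equation}\label{three}
|u-v|\le\eta/\theta,\qquad\Delta u\le(1+4\theta^2)\Delta v,\qquad\Phi\le\eta^2J.
\end{equation}
The last two inequalities are required at the interior grid points of $B$.

\medskip\noindent\emph{Step 2: regular blocks.} Write $p=p_B$ and put
$$h=\eta\sqrt{12(1-\theta)J_B/p},\qquad\ell=ph,\qquad h^\pm=(1\pm2\theta^2)h.$$
For small $\theta$ we have $\theta\eta\le\ell\le\eta/\theta$, and hence $|v-a_B|\le\theta^2\ell$. The leaves of a tree of $T_B$ are the level sets in $B$ of $\lfloor v/\ell+\zeta'\rfloor$, for a new uniform variable $\zeta'$. Every leaf has length at most $h^+$. Except for the first and last, every leaf has length at least $h^-$.

The first inequality in (\ref{three}) holds because $v$ oscillates by less than $\ell$ on a leaf. For the second, note that the midpoints of adjacent leaves are at most $h^+$ apart. So the means of $v$ on these leaves differ by at most $ph^++2\theta^2\ell=(1+4\theta^2)\ell$. A cut occurs at $x$ with probability at most $\Delta v(x)/\ell$, and the inequality follows.

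For the third, the flux of a tree at a point $x$ of a leaf $(y,z)$ is at most
$$\tfrac p2(x-y)(z-x)+2\theta^2\ell h^+ .$$
The leaf of level $j$ is contained in $\{j-\theta^2\le a_B/\ell+\zeta'\le j+1+\theta^2\}$. These intervals of the real line have length $h^+$, and their left ends form a uniformly shifted lattice of step $h$. Therefore
$$\Phi(x)\le\frac p{2h}\int_0^{h^+}t(h^+-t)\,dt+2\theta^2\ell h^+\le(1+C\theta^2)\frac{ph^2}{12}\le\eta^2J_B$$
for small $\theta$.

We now bound $\|T_B\|$. The first and last leaves contribute an operator of norm at most $\sqrt2$. Two points $y,z$ share a leaf with probability $(1-|v(y)-v(z)|/\ell)_+$. So the other leaves contribute a nonnegative kernel at most $(h^+-|y-z|)_+/(hh^-)$. Since $|B|/h\ge1/(2\theta)$, we get
$$\|T_B\|^2\le(1+C\sqrt\theta)\frac{2|B|}{3h}=\frac{1+C\sqrt\theta}\eta\,|B|\sqrt{\frac{p_B}{27(1-\theta)J_B}}.$$
The last square root is at most $1/\theta$. By (iii), the continuity of $J$ and the reverse Fatou lemma, applied along any sequence of values of $\zeta$,
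\begin{equation}\label{reg}
\limsup_n\ \sup_\zeta\ \eta\sum_{B\text{ regular}}\|T_B\|^2\le\int_A\sqrt{\frac{s'}{27J}}+o_\theta(1).
\end{equation}

\medskip\noindent\emph{Step 3: the other blocks.} Use the equality case of Lemma~\ref{lem-string}, with $\tau=\eta/\theta$ and $\psi=c\eta^2\omega$. It gives (\ref{three}) and
$$\eta\|T_B\|^2\le\eta\Big(1+\frac1\theta\Big)+2\Big(D_B\int_B\frac1{c\,\omega}\Big)^{1/2}.$$
The first terms sum to at most $2\theta V+o(1)$. By the Cauchy--Schwarz inequality, the second terms sum to at most
$$2\Big(\theta\int_A\frac1{c\,\omega}\Big)^{1/2}+2\Big(V\int_{E_n}\frac1{c\,\omega}\Big)^{1/2},$$
where $E_n$ is the union of the blocks which are neither regular nor flat. By (i) and (ii), along any sequence of values of $\zeta$, the set $\limsup E_n$ is contained up to a null set in
$$\{0<s'<\theta\}\cup\{s'>1/\theta\}\cup\{J\le\theta\}.$$
This set has measure $o_\theta(1)$, and $1/\omega$ is integrable. So (\ref{reg}) remains true when the sum runs over all blocks.

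Concatenate the $T_B$ and average over $\zeta$. We obtain a forest $S$ on $A$ with
\begin{equation}\label{varS}
\limsup\eta\|S\|^2\le\int_A\sqrt{\frac{s'}{27J}}+o_\theta(1).
\end{equation}
Its flux $\Phi_S$ is at most $\eta^2J$ at grid points. By (\ref{three}), the jump between two blocks exceeds $\Delta v$ by at most $2\eta/\theta$. Hence
\begin{equation}\label{slack}
\Delta(Sv)\le(1+4\theta^2)\Delta v+\frac{2\eta}\theta\cdot\frac{\theta^2\Delta v}\eta\le(1+3\theta)\Delta v.
\end{equation}

\medskip\noindent\emph{Step 4: repairing the bias.} Let $J_n$ interpolate $J$ linearly on the grid, and put
$$\varphi=\frac{\eta^2J_n-(1-4\theta)\Phi_S}{4\theta}.$$
At grid points, $\varphi\ge\eta^2J\ge c\eta^2\omega$. Lemma~\ref{lem-string} on $A$, with $\tau=\infty$, gives a forest $\tilde S$ with $\tilde Sv=\Pi(v+\varphi')$. Moreover $\eta\|\tilde S\|^2$ is bounded independently of $n$ and $\theta$. So
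$$T_n=(1-4\theta)S+4\theta\tilde S$$
also satisfies (\ref{varS}).

Let $w=v-(1-4\theta)Sv$. By (\ref{slack}), $\Delta w\ge\theta\Delta v$. Since $4\theta(v+\varphi')=w+\eta^2J_n'$, the homogeneity of $\Pi$ gives
$$T_nv-v=\Pi(w+\eta^2J_n')-w.$$
For any Lipschitz function $f$, the grid function $w+\eta^2f(v)$ is nondecreasing when $n$ is large. It is then fixed by $\Pi$, so
$$\|T_nv-v-\eta^2f(v)\|\le\eta^2\|J_n'-f(v)\|.$$
As $J_n'\to J'$ and $v\to s$ in $L^2$,
$$\limsup\|\eta^{-2}(T_nv-v)-J'\|\le2\|J'-f(s)\|.$$
Because $s$ is strictly increasing, every element of $L^2(A)$ is a measurable function of $s$. The functions $f(s)$ with $f$ Lipschitz are therefore dense, and the right side can be made arbitrarily small. This proves the lemma.

\subsubsection*{Upper bound}

The function $r$ is convex, continuous and coercive for the Hilbert--Schmidt norm. So it has a minimizer $T_n^*$ on the closure of the convex set of forests, and $r(T_n^*)=\inf_Tr(T)$. Put $\beta=s-T_n^*s$. For any forest $T$, the derivative of $r$ at $T_n^*$ in the direction $T-T_n^*$ is nonnegative:
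$$2\langle\beta,s-Ts-\beta\rangle+2\eps\langle T_n^*,T-T_n^*\rangle\ge0.$$
Since $2\langle T_n^*,T-T_n^*\rangle\le\|T\|^2-\|T_n^*\|^2$, it follows that
\begin{equation}\label{foc}
r(T_n^*)\le2\langle\beta,s-Ts\rangle-\|\beta\|^2+\eps\|T\|^2 .
\end{equation}
By the proof of Theorem~\ref{theo-rate}, $M=\limsup r(T_n^*)/\eta^4$ is finite. So $\beta/\eta^2$ is bounded in $L^2$. Pass to a subsequence along which $r(T_n^*)/\eta^4\to M$ and $\beta/\eta^2$ converges weakly to some $b$.

Let $e_j=\pm1$ be the direction of $s$ on $A_j$, and choose $J_j\in\mathcal J(A_j)$. Apply Lemma~\ref{lem-test} to $e_js$ on each piece and concatenate, to obtain forests $T_n$.

Also fix an interval $I$ and $t\ge0$. Let $P_n$ be the projection of a tree which has $I$ as a leaf, and whose other leaves have lengths in $[\eta,2\eta]$. Then $\|P_n\|^2\le1+1/\eta$, and $s-P_ns\to(s-s_I)\one_I$ in $L^2$.

Use $T=(1-t\eta^2)T_n+t\eta^2P_n$ in (\ref{foc}). Here $(s-Ts)/\eta^2$ converges strongly, and the norm is weakly lower semicontinuous. Dividing by $\eta^4$ and passing to the limit gives
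\begin{multline}\label{final}
0\le M\le\sum_{j=1}^m\Big(-2e_j\int_{A_j}bJ_j'+\int_{A_j}\sqrt{\frac{|s'|}{27J_j}}\Big)\\+2t|I|\cov_I(s,b)-\|b\|^2 .
\end{multline}
Letting $t\to\infty$ shows that $\cov_I(s,b)\ge0$. Next take $J_j=\omega_{A_j}+\lambda J_0$ and let $\lambda\to\infty$. This shows that $-e_j\int bJ_0'\ge0$ for every nonnegative test function $J_0$ on $A_j$. Hence $e_jb$ has a nondecreasing version on $A_j$, and $b\in\mathcal C(s)$.

Finally, take $t=0$ in (\ref{final}) and minimize over the $J_j$. By (\ref{infJ}), $M\le F(s,b)\le\Gamma(s)$. On the other hand, Lemma~\ref{lem-low} gives $\liminf\inf_Tr(T)/\eta^4\ge\Gamma(s)$. So $\inf_Tr(T)/\eta^4\to\Gamma(s)$, and $b$ is a maximizer. Proposition~\ref{prop-red} completes the proof of Theorem~\ref{theo-main}.

\subsection{Proof of Corollaries~\ref{cor-shape} and~\ref{cor-lin}}

Let $(T_n)$ be as in Corollary~\ref{cor-shape}, and let $b^*$ be any maximizer. By Proposition~\ref{prop-red} and Lemma~\ref{lem-low}, with $b=b^*+\delta s$,
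$$\limsup\Big(\Big\|\frac{s-T_ns}{\eta^2}-b\Big\|^2+\eta\|T_n-H_b\|^2\Big)\le\Gamma(s)-F(s,b).$$
The right side tends to zero with $\delta$. Also $\eta|H_b-H_{b^*}|(x,y)\le|\gamma_b-\gamma_{b^*}|(x)$, and both kernels have integral at most one in $y$. Hence
$$\eta\|H_b-H_{b^*}\|^2\le2\int|\gamma_b-\gamma_{b^*}|,$$
which tends to zero with $\delta$ as well. This gives both limits. The first one identifies $b^*$, which is therefore unique.

Now let $s(x)=x$, so that $\mathcal C(s)$ consists of the nondecreasing functions in $L^2$. Put $\Lambda=\sup(\int b'^{1/3})^3/\|b\|$ over its nonzero elements. Maximizing $F(s,tb)$ over $t\ge0$ gives $\Gamma(s)=5(\Lambda/432)^{2/5}$. By homogeneity we may assume $\|b\|^2=1/3$. H\"older's inequality then gives
$$\Big(\int b'^{1/3}\Big)^3\le\int\frac{b'}{(1+b^2)^2}\ \Big(\int(1+b^2)\Big)^2\le\frac\pi2\cdot\frac{16}9 .$$
Let $b$ be the quantile function of the density $\frac8{3\pi}(1+t^2)^{-3}$, a rescaled Student density with five degrees of freedom. Then $\|b\|^2=1/3$, $b$ maps $(0,1)$ onto $\mathbb R$, and $b'$ is proportional to $(1+b^2)^3$. So both inequalities are equalities, and $\Lambda=8\pi\sqrt3/9$. This proves Corollary~\ref{cor-lin}. (This last step is an instance of the known extremality of Student laws for R\'enyi entropy under a variance constraint \cite{LYZ}.)

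\subsection{Proof of Theorem~\ref{theo-long}}

Choose a smooth function $\chi$, supported in $[-1,1]$, such that $x+\chi(x)$ is strictly increasing, then strictly decreasing, then strictly increasing. For an integer $k\ge2$ and $0<a<1/(4k)$, put
$$s_a(x)=x+a\sum_{j=1}^{k-1}\chi\Big(\frac{x-j/k}a\Big).$$
This is the function $s_0(x)=x$ with $k-1$ small dips. It has $2k-1$ pieces, and $s_a'$ is bounded uniformly in $a$.

\medskip\noindent\emph{Local forests.} Let $b$ rise linearly from $-1$ to $1$ on the middle half of each interval $(j/k,(j+1)/k)$. Let it jump back to $-1$ at the midpoint of each decreasing piece of $s_a$, and be constant in between. Then $b$ follows $s_a$ and is constant near every turning point.

A sufficiently short interval $I$ either lies in one piece, or contains a turning point, in which case $b$ is constant on $I$. In both cases $\cov_I(s_a,b)\ge0$. Moreover $\|b\|\le1$, and $s_a'b'=4k$ on a set of measure $1/2$. Apply Lemma~\ref{lem-low} to $tb$ with $t=k^{1/5}/2$, and then Proposition~\ref{prop-red}. Every local sequence satisfies
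\begin{equation}\label{locallow}
\liminf\eps^{-4/5}R_n(\pi_n)\ge\tfrac12(2kt)^{1/3}-t^2=\tfrac14k^{2/5}.
\end{equation}

\medskip\noindent\emph{All forests.} We show that, for fixed $k$,
\begin{equation}\label{usc}
\limsup_{a\to0}\Gamma(s_a)\le\Gamma(s_0).
\end{equation}
Let $b_a$ maximize $F(s_a,\cdot)$ on $\mathcal C(s_a)$. Since $F(s_a,b_a)\ge0$, inequality (\ref{holder}) bounds $\|b_a\|$ uniformly in $a$. Take a sequence $a\to0$ which realizes the upper limit, and along which $b_a$ converges weakly to some $b$.

The function $b$ is nondecreasing on each $(j/k,(j+1)/k)$. Since $s_a\to s_0$ uniformly, $\cov_I(s_0,b)\ge0$ for every $I$. For a short interval centered at $z=j/k$, this reads
$$\int_0^dt\,\big(b(z+t)-b(z-t)\big)\,dt\ge0.$$
Letting $d\to0$ gives $b(z+)\ge b(z-)$. Thus $b$ is nondecreasing on all of $(0,1)$.

Fix a small $d>0$. On $A=(j/k+d,(j+1)/k-d)$ we have $s_a'=1$ for $a<d$. By (\ref{infJ}), the functional $b\mapsto\int_A(b'/2)^{1/3}$ on nondecreasing functions is an infimum of weakly continuous functionals. It is therefore weakly upper semicontinuous.

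The complement of these $k$ intervals has measure $2kd$. By (\ref{holder}), it contributes $O(d^{1/3})$ to $\int(s_a'b_a'/2)^{1/3}$, uniformly in $a$. Letting $a\to0$ and then $d\to0$, we obtain
$$\limsup F(s_a,b_a)\le F(s_0,b)\le\Gamma(s_0),$$
which is (\ref{usc}).

By Corollary~\ref{cor-lin}, $0<\Gamma(s_a)<1$ for small $a$. Theorem~\ref{theo-main} and (\ref{locallow}) then give $\liminf R_n(\pi_n)/R_n^*(s_a)\ge k^{2/5}/4$ for every local sequence. It remains to choose $k$ with $k^{2/5}\ge4K$.

\end{document}
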